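# Ordinal Maximin-STARC and the Optimal Distortion of Multi-Objective Reward Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Panda and Skalse show that Cardinal Maximin-STARC can separate two reward specifications that order policies identically. They ask for a tractable ordinal replacement with an operational guarantee. This paper constructs one and proves a matching lower bound for all pseudometrics. The setting is a fixed finite discounted environment, with nonconstant maximin utilities given as minima of finitely many affine members.

Normalize a utility to range $[0,1]$. Suppose that no member exceeds $\Lambda$ and that every member is at most $1-\lambda$ at some policy, where $0<\lambda<1<\Lambda$. If the occupancy polytope has dimension at least two, every pseudometric on this class distorts two-sided worst-case regret by at least $\Lambda/\lambda$. Two objectives suffice for this bound. Ordinal Maximin-STARC attains $\Lambda/\lambda$ in the small-regret limit, and has distortion at most $(\Lambda+\frac12)/\lambda$ over all pairs. It vanishes exactly when the policy orders agree, and it is computable to any accuracy in polynomial time from rational input.

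Without restrictions on the members, every pseudometric that is complete for regret is identically zero. The Euclidean Hausdorff distance between preference graphs, a natural alternative, is NP-hard to approximate within any polynomial factor. For pointed Pareto cones in dimension at least three, our formula also has optimal small-regret distortion against range-normalized extreme-ray loss.

## 1 Introduction

### 1.1 The problem

A reward distance is *sound* if it bounds regret from above, and *complete* if it bounds regret from below, in each case up to a constant. Scalar STARC metrics have both properties [Skalse et al., 2024]. Cardinal Maximin-STARC is sound but not complete [Panda and Skalse, 2026, Theorems 4.7 and 11.5]. Open Problem 18.1 of the latter paper asks for a computable ordinal distance with an operational bound. Open Problem 18.9 asks for a distance on general policy relations.

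The failure of one distance does not show how much a different one could achieve. We therefore ask:

> *How closely can any pseudometric track the regret between maximin specifications, and can a best one be computed?*

### 1.2 Main answer

The *distortion* of a pseudometric is the ratio of its soundness and completeness constants. Write $\operatorname{Dist}$ for the infimum of this ratio over all pseudometrics on a class. Write $\operatorname{Dist}_0$ for the same infimum when only pairs of arbitrarily small regret are tested. Let $\mathcal U(\lambda,\Lambda)$ be the class described in the abstract. Section 3 gives the formal definitions.

**Theorem 1.1** (Optimal maximin distortion)**.** *Suppose the occupancy polytope has dimension at least two, and let $0<\lambda<1<\Lambda$. Then*

$$
\frac{\Lambda}{\lambda}=\operatorname{Dist}_0\mathcal U(\lambda,\Lambda)\le \operatorname{Dist}\mathcal U(\lambda,\Lambda)\le\frac{\Lambda+\frac12}{\lambda}. \tag{1}
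$$

*The same holds for the subclass of utilities with at most two members.*

The constants do not depend on the dynamics, the discount, or the size of the environment. The distance that attains them measures how much randomization turns every comparison made by one order into a comparison made by the other.

### 1.3 Positive results

1. Ordinal Maximin-STARC vanishes exactly on equal policy orders, including ties (theorem 4.2).
2. It attains the upper bounds in (1). Its directed form equals worst-case regret when the true utility is scalar (theorem 4.3).
3. For rational input with explicitly listed members, it is computable to any accuracy in polynomial time (theorem 4.5).
4. On pointed Pareto cones with joint-improvement margin at least $\beta\in(0,1)$, the same formula has small-regret distortion at most $1/\beta$. This is optimal in dimension at least three (theorem 7.1).

### 1.4 Negative results

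1. Under the hypotheses of theorem 1.1, no pseudometric beats $\Lambda/\lambda$ (theorem 5.2).
2. On unrestricted maximin utilities, the only complete pseudometric is zero (theorem 5.4).
3. Euclidean Hausdorff distance between maximin preference graphs is NP-hard to approximate within $2^{N^{1-\epsilon}}$, for input length $N$ and every fixed $\epsilon>0$ (theorem 6.1).

## 2 Related Work and the Novelty Boundary

### 2.1 Reward distances

EPIC [Gleave et al., 2021] and STARC [Skalse et al., 2024] compare scalar rewards. The notions of soundness and completeness come from STARC.

The closest work is Panda and Skalse [2026], whose setting and regret we use. Their Theorem 11.5 observes that a concave recoding changes a maximin utility without changing its order. Both of our maximin lower bounds start from that observation. Their conclusion concerns one distance, whereas ours concern every pseudometric.

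### 2.2 Distances between preferences

Comparing preferences through their graphs is classical [Kannai, 1970, Hildenbrand, 1970]. Chambers et al. [2023] give conditions under which convergence of preferences implies convergence of utilities. Ha and Haddawy [2003] and Nishimura and Ok [2024] study distances based on pairwise disagreement and on choices. Debreu [1976] studies the concave representations of a single order.

Nascimento [2025, equation (9)] expresses approximate optimality for an affine utility by mixing two alternatives with a fixed better and a fixed worse alternative. Our definition uses the same kind of mixture. Here the mixed-in policies are quantified, and the order of the quantifiers gives both the maximin bounds and the algorithm. His Theorem 1 contains the duality formula used in section 7.

### 2.3 Convex geometry and complexity

Taking logarithms of composable contraction ratios is the device behind the Funk metric [Papadopoulos and Troyanov, 2014]. König [2014] proves that Hausdorff distance between polytopes given by inequalities is NP-hard to compute. Section 6 proves inapproximability for the special sets that arise as maximin preference graphs.

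### 2.4 What is claimed

To our knowledge, the new contributions are the ordinal distance and its algorithm, the matching distortion bounds, the collapse theorem, and the inapproximability theorem. They resolve Open Problem 18.1 for finite weight sets. They also address the scalar-reduction and regret questions of Open Problem 18.9 for maximin and pointed Pareto relations.

## 3 Mathematical Setting

### 3.1 Environment

Fix a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, and discount $0<\gamma<1$. Assume every state is reachable. The discounted occupancies of stationary randomized policies form a polytope $\Omega$ of dimension $|\mathcal S|(|\mathcal A|-1)$. It is described by the flow equations and nonnegativity, and its vertices come from deterministic policies [Panda and Skalse, 2026, Lemma 4.1].

We identify policies with their occupancies. Total occupancy is constant, so every affine function on $\Omega$ is the return of some reward. For a continuous function $F$ on $\Omega$, put $\operatorname{rng}F=\max F-\min F$.

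### 3.2 Maximin utilities

A *maximin utility* is a nonconstant function $F=\min_{i\le k}f_i$ with affine *members* $f_i$. Every anchored specification with a finite weight set gives such a list. Conversely, every list is realized by taking its members as objectives and the coordinate vectors as weights. Members that nowhere attain the minimum are deleted.

Unless stated otherwise, one common positive affine map is applied to the members so that $\min F=0$ and $\max F=1$. Define

$$
m_i=\min_\Omega f_i,\qquad \lambda_F=1-\max_i m_i,\qquad \Lambda_F=\max_i\max_\Omega f_i. \tag{2}
$$

Then $\min_i m_i=0$ and $0\le\lambda_F\le1\le\Lambda_F$. A scalar utility has $\lambda_F=\Lambda_F=1$. The utility $\min\{2u,\frac12+\frac u2\}$ on $[0,1]$ has $\lambda_F=\frac12$ and $\Lambda_F=2$. Set

$$
\mathcal U(\lambda,\Lambda)=\{F:\lambda_F\ge\lambda,\ \Lambda_F\le\Lambda\}.
$$

### 3.3 Regret and distortion

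For a true utility $F$ and a proxy $G$, the directed and two-sided regrets are

$$
\rho(F\mid G)=\max_{G(y)\ge G(x)}\big(F(x)-F(y)\big),\qquad
\bar\rho(F,G)=\max\{\rho(F\mid G),\rho(G\mid F)\}. \tag{3}
$$

Both lie in $[0,1]$. Unnormalized utilities are normalized before regret is taken. If $G(y)\ge G(x)$, then $F(x)-F(y)\le(F-G)(x)-(F-G)(y)$. Hence, even for unnormalized utilities,

$$
\bar\rho(F,G)\le\frac{\operatorname{rng}(F-G)}{\min\{\operatorname{rng}F,\operatorname{rng}G\}}. \tag{4}
$$

**Definition 3.1** (Optimal distortion)**.** For a class $\mathcal C$, let $\operatorname{Dist}\mathcal C$ be the infimum of $C/c$ over pseudometrics $d$ and constants $0<c\le C$ such that

$$
c\,d(F,G)\le\bar\rho(F,G)\le C\,d(F,G) \tag{5}
$$

for all $F,G\in\mathcal C$. Define $\operatorname{Dist}_0\mathcal C$ in the same way, but require (5) only when $\bar\rho(F,G)\le\epsilon$, and take the infimum over $\epsilon>0$ as well.

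Clearly $\operatorname{Dist}_0\le\operatorname{Dist}$. Completeness for $\bar\rho$ is weaker than completeness for each directed regret. Our lower bounds therefore also apply to the directed requirement of scalar STARC.

## 4 Ordinal Maximin-STARC

### 4.1 Definition

A policy relation is a closed set $P\subseteq\Omega\times\Omega$, where $(y,x)\in P$ means that $y$ is at least as good as $x$. For $t\ge0$, write

$$
x\oplus_t z=\frac{x+tz}{1+t}.
$$

This is the occupancy obtained by following $z$ in place of $x$ with odds $t$, drawn once at the start of an episode.

**Definition 4.1** (Ordinal distance)**.** The number $t\ge0$ is *admissible for $(P\mid Q)$* if

$$
\exists z\in\Omega\quad\forall (y,x)\in Q\quad\exists z'\in\Omega:\qquad (y\oplus_t z,\ x\oplus_t z')\in P. \tag{6}
$$

Let $\sigma(P\mid Q)\in[0,\infty]$ be the infimum of the admissible numbers, and put

$$
d_{\mathrm O}(P,Q)=\log\big(1+\max\{\sigma(P\mid Q),\sigma(Q\mid P)\}\big). \tag{7}
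$$

*Ordinal Maximin-STARC* is $d_{\mathrm O}$ applied to the graphs $\Gamma_F=\{(y,x):F(y)\ge F(x)\}$. We write $\sigma(F\mid G)$ and $d_{\mathrm O}(F,G)$ in this case.

One policy $z$ must serve every comparison, while $z'$ may vary. The definition uses no utility values, no norm, and no list of policies. In particular, duplicate policies cannot affect it.

### 4.2 Metric and zero set

**Theorem 4.2** (Ordinal zero set)**.** *On closed relations, $d_{\mathrm O}$ is a metric with values in $[0,\infty]$. In particular, $d_{\mathrm O}(F,G)=0$ if and only if $F$ and $G$ induce the same weak order.*

*Proof.* If $Q\subseteq P$, then $0$ is admissible. Conversely, if $\sigma(P\mid Q)=0$, boundedness of $\Omega$ makes every point of $Q$ a limit of points of $P$. Thus $Q\subseteq P$. This identifies the zero set, and symmetry is immediate.

Let $t_1$ be admissible for $(Q\mid T)$ with witness $z_1$. Let $t_2$ be admissible for $(P\mid Q)$ with witness $z_2$. Put $t=t_1+t_2+t_1t_2$. If $t>0$, then

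$$
(y\oplus_{t_1}z_1)\oplus_{t_2}z_2=y\oplus_t\frac{t_1z_1+t_2(1+t_1)z_2}{t}. \tag{8}
$$

The last point lies in $\Omega$ and does not depend on the pair $(y,x)\in T$. The same identity combines the two mixtures applied to $x$. So $t$ is admissible for $(P\mid T)$, as is also evident when $t=0$. Therefore

$$
1+\sigma(P\mid T)\le\big(1+\sigma(P\mid Q)\big)\big(1+\sigma(Q\mid T)\big).
$$

Taking logarithms in both directions gives the triangle inequality. □

### 4.3 Soundness and completeness

**Theorem 4.3** (Regret bounds)**.** *For all maximin utilities $F,G$, we have $\sigma(F\mid G)\le\Lambda_F$ and*

$$
\lambda_F\,\sigma(F\mid G)\le\rho(F\mid G)\le\Lambda_F\,\sigma(F\mid G). \tag{9}
$$

*If $F$ is scalar, then $\sigma(F\mid G)=\rho(F\mid G)$. On $\mathcal U(\lambda,\Lambda)$,*

$$
\lambda\,d_{\mathrm O}\le\bar\rho\le\big(\Lambda+\tfrac12\bar\rho\big)\,d_{\mathrm O}. \tag{10}
$$

*Proof.* Minimizing over $z'$ commutes with minimizing over members. Hence $t$ is admissible exactly when some $z$ satisfies

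$$
\min_l\big(f_l(y)+tf_l(z)\big)\ge\min_i\big(f_i(x)+tm_i\big)\quad\text{whenever }G(y)\ge G(x). \tag{11}
$$

The left side is at most $F(y)+t\Lambda_F$, and the right side is at least $F(x)$. Every admissible $t$ therefore satisfies $\rho(F\mid G)\le t\Lambda_F$.

Now let $z$ maximize $F$. The left side of (11) is at least $F(y)+t$. The right side is at most $F(x)+t(1-\lambda_F)$. Consequently,

$$
t\lambda_F\ge\rho(F\mid G)\quad\Longrightarrow\quad t\text{ is admissible}. \tag{12}
$$

A member with $m_i=0$ shows that the right side of (11) is also at most $\Lambda_F$. So $t=\Lambda_F$ is always admissible. This proves (9), including the case $\lambda_F=0$, and the scalar identity.

The first inequality in (10) follows from $\log(1+u)\le u$. For the second, (9) and $\log(1+u)\ge u/(1+u/2)$ give

$$
d_{\mathrm O}\ge\log(1+\bar\rho/\Lambda)\ge\frac{\bar\rho}{\Lambda+\bar\rho/2}. \qquad\square
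$$

**Corollary 4.4** (Selector certificate)**.** *If $G(y)-G(x)>\Lambda_G\,\sigma(G\mid F)$, then $F(y)>F(x)$.*

*Proof.* Otherwise $F(x)\ge F(y)$, and $G(y)-G(x)\le\rho(G\mid F)\le\Lambda_G\,\sigma(G\mid F)$. □

The certificate uses only the order of the true utility.

### 4.4 Computation

**Theorem 4.5** (Polynomial-time evaluation)**.** *Suppose the environment and the member lists of $F,G$ are rational. Equality of their orders is decidable in polynomial time. The distance $d_{\mathrm O}(F,G)$ is computable to additive error $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* The normalization, the activity of each member, and the numbers in (2) are found by linear programs over the flow description of $\Omega$. Write $G=\min_{j\le k'}g_j$. For rational $t\ge0$, define

$$
b_l(t)=\max_{G(y)\ge G(x)}\Big[\min_i\big(f_i(x)+tm_i\big)-f_l(y)\Big].
$$

The constraint $G(y)\ge G(x)$ holds exactly when some $j$ satisfies $g_{j'}(y)\ge g_j(x)$ for all $j'$. Thus $b_l(t)$ is the largest value, over $j$, of the linear programs

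$$
\begin{aligned}
\text{maximize}\quad & r-f_l(y)\\
\text{subject to}\quad & x,y\in\Omega,\\
& r\le f_i(x)+tm_i\quad\text{for all }i,\\
& g_{j'}(y)\ge g_j(x)\quad\text{for all }j'.
\end{aligned}
$$

By (11), $t$ is admissible exactly when some $z\in\Omega$ satisfies $tf_l(z)\ge b_l(t)$ for every $l$. Admissibility is therefore decided by $kk'+1$ linear programs of polynomial size. Testing $t=0$ in both directions decides equality of the orders.

By (12), every $t'\ge0$ is admissible for $(F\mid F)$. By (8), if $t$ is admissible for $(F\mid G)$, then so is $t+t'(1+t)$. The admissible set is thus upward closed, and bisection on $[0,\Lambda_F]$ finds $\sigma(F\mid G)$ to the required accuracy. Repeat with $F,G$ interchanged. □

## 5 Lower Bounds for Every Pseudometric

### 5.1 Two coordinates available in every environment

The lower bound tilts the indifference sets of a utility in a region where its slope is small. This costs little regret. A second utility with the original order is steep in part of that region, so it suffers large regret from the same tilt. To obtain the exact constant, the tilt must be largest where the second utility is steep. The next lemma arranges this.

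**Lemma 5.1** (Full width on a face)**.** *If $\dim\Omega\ge2$, there are affine maps $f,g:\Omega\to[0,1]$ and points $v^+,v^-,v^1\in\Omega$ with*

$$
f(v^+)=f(v^-)=0,\qquad f(v^1)=1,\qquad g(v^+)=1,\qquad g(v^-)=0.
$$

*Proof.* Fix a pair $(s,a)$, and choose a deterministic policy $\pi^+$ maximizing its occupancy. The maximum is positive by reachability, so $\pi^+(s)=a$. Obtain $\pi^-$ by changing the action at $s$ only.

The two policies together prescribe $|\mathcal S|+1<|\mathcal S||\mathcal A|$ state-action pairs. Choose $(s',a')$ prescribed by neither. Let $f$ and $g$ be the occupancies of $(s',a')$ and $(s,a)$, each divided by its maximum. Take $v^\pm$ to be the occupancies of $\pi^\pm$, and let $v^1$ maximize $f$. □

### 5.2 The sharp lower bound

**Theorem 5.2** (Two-objective lower bound)**.** *Let $\dim\Omega\ge2$ and $0<\lambda<1<\Lambda$. The utilities in $\mathcal U(\lambda,\Lambda)$ with at most two members form a class with $\operatorname{Dist}_0\ge\Lambda/\lambda$.*

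*Proof.* Take $f,g,v^\pm,v^1$ from lemma 5.1, and fix

$$
\lambda<\lambda_0<\lambda_1<1<\Lambda_1<\Lambda_0<\Lambda.
$$

*Two utilities with one order.* Put $\ell(u)=1-\lambda_0+\lambda_0u$. For $j=0,1$, define

$$
F_j=\min\{\Lambda_jf,\ \ell(f)\},\qquad u_j=\frac{1-\lambda_0}{\Lambda_j-\lambda_0}.
$$

The members of $F_j$ cross at $f=u_j$, and $0<u_0<u_1<1$. Both utilities are normalized and satisfy the two inequalities defining $\mathcal U(\lambda,\Lambda)$ strictly. Both are strictly increasing functions of $f$, so

$$
\bar\rho(F_0,F_1)=0. \tag{13}
$$

*The tilt.* Let $p^+$ and $p^-$ maximize and minimize $g$ on the slice $\Sigma=\{f=u_0\}$. The slice contains both points $(1-u_0)v^\pm+u_0v^1$, so $g(p^+)>g(p^-)$. Define

$$
h=\frac{g-g(p^-)}{g(p^+)-g(p^-)},\qquad K=\frac{\operatorname{rng}h}{1-u_0}.
$$

Then $0\le h\le1$ on $\Sigma$, while $h(v^+)\ge1$ and $h(v^-)\le0$. We claim that

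$$
0\le h\le1\ \text{ on }\{f\ge u_0\},\qquad h\ge-K(u_0-f)\ \text{ on }\{f\le u_0\}. \tag{14}
$$

If $f(x)\ge u_0$ and $h(x)>1$, the segment from $v^+$ to $x$ meets $\Sigma$ at a point with $h>1$, which is impossible. The segment from $v^-$ excludes $h(x)<0$ in the same way. If $f(x)\le u_0$, mixing $x$ with $v^1$ reaches $\Sigma$ with weight at most $(u_0-f(x))/(1-u_0)$ on $v^1$. This changes $h$ by at most $K(u_0-f(x))$, proving (14).

For small $\delta>0$, consider the unnormalized utility

$$
G=\min\{\Lambda_0f,\ \ell(f)+\delta h\}.
$$

Note that $\ell(f)-\Lambda_0f=(\Lambda_0-\lambda_0)(u_0-f)$. If $\delta K\le\Lambda_0-\lambda_0$, then (14) gives $G=F_0$ on $\{f\le u_0\}$ and $F_0\le G\le F_0+\delta$ elsewhere. Hence $\min G=0$ and $1\le\max G\le1+\delta$. The normalized members of $G$ tend to those of $F_0$, so its normalization lies in $\mathcal U(\lambda,\Lambda)$ for small $\delta$. By (4),

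$$
\bar\rho(F_0,G)\le\delta. \tag{15}
$$

*An amplified reversal.* Choose $y\in[p^+,v^1]$ and $x\in[p^-,v^1]$ with

$$
f(y)=u_0+\frac{\delta}{\Lambda_0-\lambda_0},\qquad f(x)=f(y)+\frac{\delta}{\lambda_1}.
$$

As $\delta\to0$, we have $h(y)=1-O(\delta)$ and $h(x)=O(\delta)$. Also $\Lambda_0f(y)=\ell(f(y))+\delta$. Therefore

$$
G(y)=\ell(f(y))+\delta-O(\delta^2),\qquad
G(x)\le\ell(f(y))+\frac{\lambda_0}{\lambda_1}\delta+O(\delta^2).
$$

For small $\delta$, it follows that $G(y)>G(x)$. Moreover $f(y)<f(x)<u_1$, so $F_1=\Lambda_1f$ at both points. Thus

$$
\bar\rho(F_1,G)\ge F_1(x)-F_1(y)=\frac{\Lambda_1}{\lambda_1}\delta. \tag{16}
$$

*The triangle inequality.* Since $F_0$ and $F_1$ have the same graph, (9) and (15) give $\bar\rho(F_1,G)\le\Lambda\delta/\lambda$. All three regrets are therefore below any prescribed threshold when $\delta$ is small. If $d$ satisfies (5) below that threshold, then (13), (15), and (16) give

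$$
\frac{\Lambda_1}{\lambda_1}\delta\le C\,d(F_1,G)\le C\big(d(F_1,F_0)+d(F_0,G)\big)\le\frac Cc\,\delta.
$$

The ratio $\Lambda_1/\lambda_1$ can be chosen arbitrarily close to $\Lambda/\lambda$. □

*Proof of theorem 1.1.* Theorem 5.2 gives the lower bounds. Inequality (10) gives the upper bound on $\operatorname{Dist}$ because $\bar\rho\le1$. It gives the upper bound on $\operatorname{Dist}_0$ as the regret threshold tends to zero. □

### 5.3 The boundary cases

The assumptions $\lambda<1$ and $\Lambda>1$ are both needed.

**Proposition 5.3** (Cardinal completeness on the boundary)**.** *If $\lambda=1$ or $\Lambda=1$, then all $F,G\in\mathcal U(\lambda,\Lambda)$ satisfy*

$$
\tfrac12\|F-G\|_\infty\le\bar\rho(F,G)\le2\|F-G\|_\infty.
$$

*Thus Cardinal Maximin-STARC has distortion at most four on these classes.*

*Proof.* The second inequality follows from (4). For the first, we find a member $g_j$ of $G$ and points $v,v^*$ with $g_j(v)=G(v)=0$ and $g_j(v^*)=G(v^*)=1$.

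If $\lambda=1$, choose a maximizer $v^*$ of $G$, a member active there, and a minimizer $v$ of that member. If $\Lambda=1$, choose a minimizer $v$ of $G$, a member active there, and any maximizer $v^*$ of $G$. In both cases, concavity and $G\le g_j$ force $G((1-u)v+uv^*)=u$ for $0\le u\le1$.

Put $r=\rho(F\mid G)$. Comparing $v^*$ with a maximizer of $F$ gives $F(v^*)\ge1-r$. A point $x$ with $G(x)=u$ is tied under $G$ with $(1-u)v+uv^*$. Hence

$$
F(x)\ge F\big((1-u)v+uv^*\big)-r\ge u(1-r)-r\ge G(x)-2r.
$$

Interchanging $F$ and $G$ completes the proof. □

For $\Lambda>4$, the optimal distortion is therefore discontinuous at $\lambda=1$. It is at most four when all members have the same worst value. It exceeds $\Lambda$ as soon as any mismatch between those values is allowed.

### 5.4 Collapse on the unrestricted class

Theorem 5.2 shows that soundness and completeness are incompatible on unrestricted utilities when $\dim\Omega\ge2$. In fact, completeness alone forces a distance to vanish, in every dimension and even with a nonlinear modulus.

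**Theorem 5.4** (Collapse)**.** *Let $d$ be a pseudometric on all maximin utilities with $d\le\omega(\bar\rho)$, where $\omega(0)=0$ and $\omega$ is continuous at zero. Then $d\equiv0$. If the hypotheses hold only on utilities with at most three members, then $d$ still vanishes on every pair of scalar utilities.*

*Proof.* Take normalized $F,G$ and $0<\epsilon<\frac12$. Define

$$
H=\min\{F-\epsilon,G\},\qquad H'=\min\{F,G-\epsilon\},\qquad \psi(u)=\min\{u/\epsilon,\ \epsilon u\}.
$$

Both $H$ and $H'$ have minimum $-\epsilon$. Both are at least $\frac12-\epsilon$ at the midpoint of a maximizer of $F$ and a maximizer of $G$. Since $|H-H'|\le\epsilon$, inequality (4) gives $\bar\rho(H,H')\le4\epsilon$.

Composition with $\psi$ sends maximin utilities to maximin utilities and preserves their orders. The functions $\psi(F-\epsilon)$ and $\psi(H)$ agree where $F\le\epsilon$. Elsewhere,

$$
0\le\psi(H)\le\psi(F-\epsilon)\le\epsilon.
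$$

Each has minimum $-1$ and a positive maximum, so their two-sided regret is at most $\epsilon$ by (4). The same argument applies to $\psi(G-\epsilon)$ and $\psi(H')$.

The consecutive regrets along the chain

$$
F,\quad \psi(F-\epsilon),\quad \psi(H),\quad H,\quad H',\quad \psi(H'),\quad \psi(G-\epsilon),\quad G
$$

are therefore at most $0,\epsilon,0,4\epsilon,0,\epsilon,0$. Apply the triangle inequality and let $\epsilon\to0$.

If $F$ and $G$ are scalar, then $\psi(H)=\min\{(F-\epsilon)/\epsilon,\ \epsilon(F-\epsilon),\ \epsilon G\}$, and similarly for $\psi(H')$. Every utility in the chain then has at most three members. □

## 6 The Graph-Hausdorff Candidate

Open Problem 18.1 suggests a Hausdorff distance between preference graphs. Let $D(F,G)$ be the Euclidean Hausdorff distance between $\Gamma_F$ and $\Gamma_G$ in $\Omega\times\Omega$. Theorem 4.5 decides whether it is zero. Its magnitude is much harder to determine. An *$\alpha$-approximation* means a number in $[D,\alpha D]$.

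**Theorem 6.1** (Inapproximability)**.** *Fix $0<\epsilon<\frac12$. On rational inputs of length $N$, it is NP-hard to approximate $D$ within $2^{N^{1-\epsilon}}$. With a uniform initial distribution, it is NP-hard to approximate $D$ within $|\mathcal S|^{1/2-\epsilon}$. Both statements hold with two actions, absorbing states, and $\gamma=\frac12$.*

*Proof.* Take a 3-CNF formula on $n$ variables, with distinct variables in each clause. Use $2n+2$ absorbing states. The probabilities of the first action identify a policy with

$$
(u,a,v,w)\in[0,1]^n\times[0,1]\times[0,1]^n\times[0,1].
$$

Call $u,a$ the heavy coordinates and $v,w$ the light coordinates. Give their states initial probabilities proportional to $1$ and $\theta$, respectively. Up to a known common factor, which we divide out, occupancy distance is Euclidean distance with the light coordinates multiplied by $\theta$.

Give the literals of variable $i$ the values $u_i$ and $1-u_i$. Let $A(u)\in[0,3]$ be the minimum, over clauses, of the sum of the literal values. Put $M=n+3$ and

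$$
\begin{aligned}
H(u,v)&=\sum_iv_i+n\min\Big\{0,\ \min_i(u_i-v_i),\ \min_i(1-u_i-v_i)\Big\},\\
F&=\min\{A,\ H+Ma\},\\
G&=\min\{A,\ H+Ma+Mw\}.
\end{aligned}
$$

Both $F$ and $G$ are nonconstant minima of polynomially many affine functions. Their graphs do not depend on normalization.

We have $H\ge-n$. We also have

$$
\max_vH(u,v)=q(u),\qquad\text{where } q(u)=\sum_i\min\{u_i,1-u_i\}.
$$

Indeed, the penalty in $H$ is $n$ times the largest positive excess of a $v_i$ over $\min\{u_i,1-u_i\}$. So $H\le q$, with equality when $v_i=\min\{u_i,1-u_i\}$ for every $i$.

Let the superscripts $+$ and $-$ denote maximization and minimization over the light coordinates. Setting $w=0$ shows that $G^-=F^-$. At $w=1$ we have $G=A$. Thus

$$
G^+=A,\qquad F^+=\min\{A,\ q+Ma\}.
$$

*Unsatisfiable formulas.* Round any $u$ to a nearest Boolean assignment. Some clause is false, and each of its literals has value $\min\{u_i,1-u_i\}$ at $u$. Hence $A\le q$ everywhere, and $F^+=G^+$.

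If $F(y)\ge F(x)$, then $G^+(y)\ge F(y)\ge F(x)\ge G^-(x)$. Changing only light coordinates therefore moves $(y,x)$ into $\Gamma_G$. The same holds with $F,G$ interchanged, so

$$
D(F,G)\le\theta\sqrt{2n+2}. \tag{17}
$$

*Satisfiable formulas.* Let $u^*$ be a satisfying assignment. The policies $y=(u^*,0,0,1)$ and $x=(u^*,1,0,1)$ are tied under $G$. If $(y',x')$ is within distance $\delta$ of $(y,x)$, each heavy coordinate has moved by at most $\delta$. Hence

$$
F(y')\le(n+M)\delta,\qquad F(x')\ge\min\{1-\delta,\ 3-M\delta\}\ge1-M\delta.
$$

Membership in $\Gamma_F$ forces $(n+2M)\delta\ge1$. Thus

$$
D(F,G)\ge\frac1{3n+6}. \tag{18}
$$

*The gap.* Let $L$ be the length of the formula, and take $\theta=2^{-L^b}$ for a large fixed integer $b$. Then $N=O(L^{b+1})$. The ratio of (18) to (17) is $2^{L^b-O(\log L)}$, which exceeds $2^{N^{1-\epsilon}}$ for large $L$ once $b$ is large enough.

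For a uniform initial distribution, replace each heavy state by $r=L^b$ copies. Read the heavy coordinate as the average over its copies. Moving an average by $\delta$ costs at least $\delta\sqrt r$, while each light coordinate has unit weight. After rescaling, (17) and (18) hold with $\theta=r^{-1/2}$. Since $|\mathcal S|=(n+1)(r+1)$, the gap exceeds $|\mathcal S|^{1/2-\epsilon}$ for large enough $b$ and $L$. □

## 7 Pareto Semantics

Definition 4.1 also applies to partial orders. Let $V$ be the space of affine functions on $\Omega$ modulo constants, with norm $\operatorname{rng}$. Suppose a finite objective family $R$ generates a nonzero pointed cone $K_R\subset V$. Let $f_1,\dots,f_k$ be its unit extreme rays. Define

$$
\rho(R\mid S)=\max_i\max_{y\succeq_Sx}\big(f_i(x)-f_i(y)\big),\qquad
\beta_R=\max_{z,z'\in\Omega}\min_i\big(f_i(z)-f_i(z')\big),
$$

where $\succeq_S$ is weak Pareto dominance under $S$. The first quantity is the directional reversal loss of Panda and Skalse [2026, Section 9.2], with $\Omega-\Omega$ in place of the Euclidean ball and with range normalization. The second is the *joint-improvement margin*.

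Linear programming duality over $\Omega-\Omega$ gives

$$
\rho(R\mid S)=\max_i\operatorname{dist}(f_i,K_S),\qquad
\beta_R=\operatorname{dist}\big(0,\operatorname{conv}\{f_1,\dots,f_k\}\big)>0. \tag{19}
$$

For the first identity, see also Nascimento [2025, Theorem 1]. Let $\mathcal P(\beta)$ contain the families with $\beta_R\ge\beta$. Define $\bar\rho$ and distortion as before.

**Theorem 7.1** (Optimal Pareto distortion)**.** *If $\dim\Omega\ge3$ and $0<\beta<1$, then*

$$
\frac1\beta=\operatorname{Dist}_0\mathcal P(\beta)\le\operatorname{Dist}\mathcal P(\beta)\le\frac3{2\beta}.
$$

*The distance $d_{\mathrm O}$ achieves both upper bounds.*

*Proof.* The membership condition in (6) now reads

$$
f_i(x)-f_i(y)\le t\big(f_i(z)-f_i(z')\big)\quad\text{for all }i.
$$

The right side is at most $t$, and one fixed pair $z,z'$ makes it at least $t\beta_R$ for every $i$. Hence $\beta_R\,\sigma(R\mid S)\le\rho(R\mid S)\le\sigma(R\mid S)$. As in theorem 4.3, this gives $\beta d_{\mathrm O}\le\bar\rho\le(1+\bar\rho/2)d_{\mathrm O}$, and both upper bounds follow.

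For the lower bound, fix $\beta<\beta_0<1$. Fix a unit vector $f_1$, and move $f_2$ from $f_1$ to $-f_1$ along the unit circle of a plane in $V$. By continuity, some independent pair satisfies $\operatorname{dist}(0,[f_1,f_2])=\beta_0$. Normalizing a nearest point of this segment gives a unit vector

$$
h=a_1f_1+a_2f_2,\qquad a_1,a_2\ge0,\qquad a_1+a_2=1/\beta_0.
$$

Choose a norm-one functional $\xi$ vanishing on $f_1,f_2$, and a unit vector $e$ with $\xi(e)=1$. For small $\delta>0$, put

$$
R=(f_1,f_2),\qquad S=(f_1+\delta e,\ f_2+\delta e),\qquad T=(f_1,\ f_2,\ h+\delta^2e).
$$

Each list is linearly independent, so all its generators are extreme. Every point of $\operatorname{conv}\{f_1,f_2,h\}$ is a point of $[f_1,f_2]$ multiplied by a scalar at least one. By (19), all three margins tend to $\beta_0$ as $\delta\to0$. The families therefore lie in $\mathcal P(\beta)$ for small $\delta$.

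Formula (19) also gives

$$
\bar\rho(R,S)\le\delta+O(\delta^2),\qquad \bar\rho(R,T)=O(\delta^2),\qquad \bar\rho(T,S)=O(\delta).
$$

Let $\sum_i b_i(f_i+\delta e)$ be a point of $K_S$ nearest to $h$. Applying $\xi$, and comparing with the choice $b=a$, yields

$$
(b_1+b_2)\delta\le\operatorname{dist}(h,K_S)\le\delta/\beta_0.
$$

Thus $\operatorname{rng}(h-b_1f_1-b_2f_2)\le2\delta/\beta_0$, so $b\to a$. The third unit ray of $T$ is within $O(\delta^2)$ of $h$. It follows that $\rho(T\mid S)\ge(1/\beta_0-o(1))\delta$.

Any pseudometric satisfying (5) at small regret must then satisfy

$$
\big(1/\beta_0-o(1)\big)\delta\le C\big(d(T,R)+d(R,S)\big)\le\frac Cc\big(\delta+O(\delta^2)\big).
$$

Let $\delta\to0$ and then $\beta_0\downarrow\beta$. □

## 8 Limitations and Open Problems

### 8.1 Limitations

The results concern exact rewards and expected returns in one known finite environment. The algorithm requires explicit member lists, and no running-time claim is made for Pareto relations. Completeness of $d_{\mathrm O}$ is proved for two-sided regret. The directed bounds (9) use the asymmetric quantity $\sigma$. Theorem 1.1 excludes the environment with one state and two actions, whose occupancy polytope is a segment.

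### 8.2 Open problems

**Open Problem 8.1** (Large regret). Determine $\operatorname{Dist}\mathcal U(\lambda,\Lambda)$ within the interval $[\Lambda/\lambda,(\Lambda+\frac12)/\lambda]$.

**Open Problem 8.2** (Estimation). Determine how many noisy policy comparisons are needed to upper-bound $\sigma(G\mid F)$ for a known proxy $G$. By corollary 4.4, such a bound would certify improvements without recovering the true anchors or units.

## Conclusion

Maximin policy orders admit a tractable ordinal distance with a regret guarantee. In occupancy dimension at least two, and for $0<\lambda<1<\Lambda$, its small-regret distortion $\Lambda/\lambda$ is the best that any pseudometric can achieve. Some restriction on the members is unavoidable, since on the unrestricted class a complete pseudometric cannot distinguish any two specifications.
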